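# A Short Proof of the Improved Regret Bounds for Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns Bayesian optimization of a function drawn from a known Gaussian process (GP). Iwazaki (2025) proved high-probability regret bounds for the GP upper confidence bound (GP-UCB) algorithm: $O(\sqrt{T\ln^2T})$ for the squared exponential kernel and $\tilde O(\sqrt T)$ for sufficiently smooth Matérn kernels. We give a short, self-contained proof. One argument yields $O(\sqrt{T\ln^2T})$ for the squared exponential kernel and for every Matérn kernel with $\nu>2$. It needs no growth rate for the maximum information gain, no decomposition over scales, and no Hessian of the sample path. The key idea is to bound the sum of squared regrets by a finite-dimensional term plus half of itself.

## 1 Introduction

We consider the cumulative regret of GP-UCB [12] when the objective is a sample path of a known GP. The classical bound is governed by the maximum information gain (MIG) of the domain, which grows polynomially in the horizon $T$ for Matérn kernels. Iwazaki [6, Theorem 3] improved it by showing that the queries concentrate near the maximizer. The resulting rates are $O(\sqrt{T\ln^2T})$ for the squared exponential (SE) kernel and $\tilde O(\sqrt T)$ for Matérn kernels with $2\nu+d\le\nu^2$. Here $d$ is the dimension, $\nu$ is the smoothness, and $\tilde O$ suppresses powers of $\ln T$.

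That proof has four parts: a dyadic decomposition of the rounds, a lenient regret bound, a radius-dependent MIG bound obtained from spherical harmonics, and a local quadratic growth property obtained from nondegeneracy of the Hessian on every face of the domain. This paper replaces them with three elementary lemmas.

**Contribution.**

- We prove a self-bounding inequality for the squared regrets (Lemma 4). We apply it twice, to the rounds with small and with large regret. Together with a Taylor bound for $e^{iu}$ (Lemma 5), this replaces the first three parts above.
- We prove global quadratic growth of the sample path by studying a convex function of one real variable (Lemma 3). This replaces the fourth part. The argument uses only continuity of the path, needs no separate treatment of the boundary, and gives an explicit constant.
- The resulting Theorem 2 contains [6, Theorem 3]. Its proof is the same for both kernels and does not require $2\nu+d\le\nu^2$.

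### 1.1 Related Work

Quadratic growth of GP sample paths was used by de Freitas et al. [2] and Scarlett [11]. From Iwazaki [6] we keep the plan of exploiting it for GP-UCB, the split of the rounds at a threshold, and the application of the variance bound of [12] to a subset of rounds. The rounds above the threshold are those counted by the lenient regret [1].

Two later analyses are closest to ours. Takeno and Iwazaki [13, Lemma 3.4] let the threshold depend on $T$, as we do. This simplifies the SE case and extends the $\tilde O(\sqrt T)$ rate to all $\nu>2$. Their argument refines that of [6] and still takes its sample path lemma and MIG bounds as inputs. Zheng [16] proves an expected regret bound of $O(\sqrt{T\ln T\ln\ln T})$ for both kernels, which is sharper in $T$ than ours. That proof bounds the expected number of near-optimal grid cells at every scale and then controls the information gain within each cell. Our contribution is a simpler proof, and we do not claim a new rate.

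Several of our tools have precedents. Splitting a Gram matrix into a low-rank part and a part with small trace is the method of Vakili et al. [15]. Janz et al. [7] use such a splitting with the span of the features of a grid. Local expansions of Fourier features appear in [7, Remark 3] and in Maran and Szepesvári [9, Appendix C.1]. These works bound the residual uniformly over a region, whereas we compare the residual at each query with the regret of that query. The conditioning step in Lemma 3 follows Kim and Pollard's proof that the maximizer is unique [8, Lemma 2.6]. The principle that almost every linear perturbation makes an optimum nondegenerate is well known in optimization [3, 4].

## 2 Preliminaries

Let $\mathcal X=[0,r]^d$ with $r>0$. In round $t$ the learner queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$.

**Assumption 1.** The objective is $f\sim\mathcal{GP}(0,k)$, taken with continuous paths. The kernel is either the SE kernel or a Matérn kernel with $\nu>2$:
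$$
k_{\rm SE}(x,z)=\exp\Big(-\frac{\|x-z\|_2^2}{2\ell^2}\Big),\qquad
k_{\rm Mat}(x,z)=\frac{2^{1-\nu}}{\Gamma(\nu)}u^\nu K_\nu(u),\quad u=\frac{\sqrt{2\nu}\,\|x-z\|_2}{\ell}.
$$
Here $\ell>0$, and $K_\nu$ is the modified Bessel function of the second kind.

**Assumption 2.** The noise variables $\epsilon_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $f$.

**Learner's goal.** Let $x^*$ maximize $f$, and write $\Delta(x)=f(x^*)-f(x)$ and $\Delta_t=\Delta(x_t)$. The quantity to be bounded is $R_T=\sum_{t\in[T]}\Delta_t$, where $[T]=\{1,\dots,T\}$.

**Representations of the kernel.** Both kernels are mixtures of Gaussians:
$$
k(x,z)=\kappa(\|x-z\|_2^2),\qquad \kappa(s)=\mathbb E\,e^{-Us/2}.
$$
For the SE kernel, $U=\ell^{-2}$. For the Matérn kernel, $U=\nu/(\ell^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$. This restates the classical formula $2^{1-\nu}u^\nu K_\nu(u)=\int_0^\infty s^{\nu-1}e^{-s-u^2/(4s)}\,ds$; see [14]. We use two consequences.

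First, on $[0,dr^2]$ we have $-\kappa'\ge\kappa_0:=\mathbb E[(U/2)e^{-Udr^2/2}]>0$. Hence
$$
|k(x,z)-k(x',z)|\ge\kappa_0\,\big|\,\|x-z\|_2^2-\|x'-z\|_2^2\,\big|\qquad(x,x',z\in\mathcal X).\tag{1}
$$

Second, let $\omega=\sqrt U\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $U$. Then $k(x,z)=\mathbb E\,e^{i\omega^\top(x-z)}$. Let $\mathcal H$ be the complex Hilbert space of square-integrable functions of $\omega$. The features $\phi(x)=e^{i\omega^\top x}\in\mathcal H$ satisfy $k(x,z)=\langle\phi(x),\phi(z)\rangle$. Set $p=3$ for the SE kernel and $p=\min\{3,1+\nu/2\}$ for the Matérn kernel. In the latter case $p<\nu$, so $\mathbb E\,G^{-p}<\infty$. In both cases,
$$
2<p\le3\qquad\text{and}\qquad\mathbb E\|\omega\|_2^{2p}<\infty.\tag{2}
$$

**GP-UCB and its existing analysis.** Let $\mu_{t-1}$ and $\sigma_{t-1}^2$ be the posterior mean and variance of $f$ after $t-1$ observations. GP-UCB selects
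$$
x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x),\qquad
\beta_t=2\ln\frac{2t^2\pi^2}{3\delta}+2d\ln\Big(t^2dbr\sqrt{\ln\frac{4da}{\delta}}\Big).\tag{3}
$$
The rule presupposes $\beta_t\ge0$. The constants $a,b>0$ in its definition depend on the kernel and the domain, and satisfy
$$
\mathbb P\big(\forall x,z\in\mathcal X:\ |f(x)-f(z)|\le u\|x-z\|_1\big)\ge1-da\,e^{-u^2/b^2}\qquad(u>0).\tag{4}
$$
Such constants exist under Assumption 1 by [5, Theorem 5]; see [12]. Our starting point is the usual per-round inequality, whose proof we recall in Appendix B.

**Lemma 1** (Srinivas et al. [12], proof of Theorem 2). *With probability at least $1-\delta$,*
$$
\Delta_t\le2\beta_t^{1/2}\sigma_{t-1}(x_t)+t^{-2}\qquad\text{for all }t\ge1.\tag{5}
$$

## 3 Regret Bound for GP-UCB

**Theorem 2** (Regret of GP-UCB). *Let Assumptions 1 and 2 hold. Fix $\delta_{\rm GP}\in(0,1)$ and $\delta\in(0,1-\delta_{\rm GP})$, and run GP-UCB as in (3). Define*
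$$
D=\binom{d+2}{2},\qquad \Lambda_T=\frac{16\,\beta_T\ln(1+\sigma^{-2}T)}{\ln(1+\sigma^{-2})},\qquad q=2+\frac d2+\frac{d+1}{p-2}.
$$
*Then, with probability at least $1-\delta_{\rm GP}-\delta$, simultaneously for all $T\ge2$,*
$$
R_T\le\sqrt{T(D\Lambda_T+5)}+O(\ln^qT)=O\big(\sqrt{T\ln^2T}\big).
$$
*The hidden constants depend only on $\ln(1/\delta)$, $\delta_{\rm GP}$, $d$, $\nu$, $\ell$, $r$ and $\sigma^2$.*

Theorem 2 implies both cases of [6, Theorem 3], for the same algorithm and with the same probability. The level $\delta_{\rm GP}$ affects only the polylogarithmic term, through the single constant $c$ of Lemma 3. The remark in Appendix A.1 shows that $c$ can also be expressed through the sample path constants used in [6].

### 3.1 Intuitive Explanation of the Analysis

By (5), the sum of squared regrets is essentially at most $\beta_T$ times the information gain of the queries. If the features $\phi(x_t)$ lay in a subspace of fixed dimension, that gain would be $O(\ln T)$. In general, we pay in addition for their squared distances to the subspace.

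Take the subspace given by the second-order Taylor expansion of $\phi$ at $x^*$. Quadratic growth places $x_t$ within $O(\Delta_t^{1/2})$ of $x^*$, so the squared distance of $\phi(x_t)$ to this subspace is $O(\Delta_t^p)$. Over any set of rounds we therefore have
$$
\sum_t\Delta_t^2\ \lesssim\ \beta_T\ln T+\beta_T\sum_t\Delta_t^{p}.
$$
Since $p>2$, the last term can be moved to the left side if every $\Delta_t$ is below a threshold of size $1/\mathrm{polylog}(T)$. Above the threshold a crude approximation is enough, and the features of a grid with $\mathrm{polylog}(T)$ points supply it.

### 3.2 Proof of Theorem 2

We use three lemmas, all proved in Appendix A. Only the first is probabilistic.

**Lemma 3** (Global quadratic growth). *With probability at least $1-\delta_{\rm GP}$,*
$$
\Delta(x)\ge c\,\|x-x^*\|_2^2\quad\text{for all }x\in\mathcal X,\qquad\text{where } c=\frac{r^2\kappa_0^2\,\delta_{\rm GP}}{16\,d(d+1)}.\tag{6}
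$$

The second lemma holds for each realization, so the index set and the subspace in it may depend on $f$ and on the whole run.

**Lemma 4** (Self-bounding inequality). *Suppose that (5) holds. Let $T\ge2$ and define $\theta>0$ by $\theta^2=\sigma^2\ln(1+\sigma^{-2})/(16\beta_T)$. Let $\mathcal T\subset[T]$, and let $V\subset\mathcal H$ be a finite-dimensional subspace with $\operatorname{dist}(\phi(x_t),V)\le\theta\Delta_t$ for all $t\in\mathcal T$. Then*
$$
\sum_{t\in\mathcal T}\Delta_t^2\le\Lambda_T\dim V+5.
$$

The third lemma supplies the subspaces.

**Lemma 5** (Approximation of the features). *There are a constant $L>0$, depending only on $k$ and $d$, and subspaces $V_z\subset\mathcal H$ of dimension at most $D$, such that for all $x,z\in\mathcal X$,*
$$
\|\phi(x)-\phi(z)\|_{\mathcal H}\le L\|x-z\|_2,\qquad \operatorname{dist}(\phi(x),V_z)\le L\|x-z\|_2^p.
$$

By Lemmas 1 and 3, inequalities (5) and (6) hold together with probability at least $1-\delta_{\rm GP}-\delta$. We work on this event and fix $T\ge2$. Define $\varepsilon>0$ by
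$$
Lc^{-p/2}\varepsilon^{p/2-1}=\theta,
$$
and set $\mathcal T_1=\{t\in[T]:\Delta_t\le\varepsilon\}$ and $\mathcal T_2=[T]\setminus\mathcal T_1$.

**Rounds with small regret.** For $t\in\mathcal T_1$, Lemma 5 and (6) give
$$
\operatorname{dist}(\phi(x_t),V_{x^*})\le L(\Delta_t/c)^{p/2}\le\theta\Delta_t.
$$
By the Cauchy–Schwarz inequality and Lemma 4,
$$
\sum_{t\in\mathcal T_1}\Delta_t\le\Big(T\sum_{t\in\mathcal T_1}\Delta_t^2\Big)^{1/2}\le\sqrt{T(D\Lambda_T+5)}.\tag{7}
$$

**Rounds with large regret.** Divide $\mathcal X$ into $N=\lceil r\sqrt d\,L/(\theta\varepsilon)\rceil^d$ equal cubes, each of diameter at most $\theta\varepsilon/L$. Let $V$ be the span of the features of their centers. For $t\in\mathcal T_2$, Lemma 5 gives $\operatorname{dist}(\phi(x_t),V)\le\theta\varepsilon\le\theta\Delta_t$. By Lemma 4,
$$
\sum_{t\in\mathcal T_2}\Delta_t\le\frac1\varepsilon\sum_{t\in\mathcal T_2}\Delta_t^2\le\frac{N\Lambda_T+5}{\varepsilon}.\tag{8}
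$$

Since $\beta_T=O(\ln T)$, we have
$$
\Lambda_T=O(\ln^2T),\qquad\theta^{-1}=O(\ln^{1/2}T),\qquad\varepsilon^{-1}=O\big(\ln^{\frac1{p-2}}T\big),\qquad N=O\big(\ln^{\frac d2+\frac d{p-2}}T\big).
$$
The right side of (8) is therefore $O(\ln^qT)$. Adding (7) and (8) proves the theorem. ∎

## 4 Discussions

- **Constants.** Letting $\delta_{\rm GP}\to0$ along a sequence shows that, with probability at least $1-\delta$,
$$
\limsup_{T\to\infty}\frac{R_T}{\sqrt T\ln T}\le(d+1)\sqrt{\frac{32(d+2)}{\ln(1+\sigma^{-2})}}.
$$
This bound does not depend on the kernel or the sample path. It is only asymptotic, since the exponent $q$ grows with $d$ and diverges as $\nu\downarrow2$.
- **Smoothness condition.** The argument needs the Taylor remainder $\Delta_t^{p/2}$ to be of smaller order than $\Delta_t$. This requires $p>2$, so the proof does not cover $\nu\le2$.
- **Expected regret.** Our bound (8) is a polynomial of high degree in $1/\delta_{\rm GP}$, so it cannot simply be integrated over the prior. We refer to [16] for bounds in expectation.
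- **Other algorithms.** The selection rule enters only through (5). The same proof applies to any rule that satisfies (5) with a positive nondecreasing sequence $\beta_t=O(\ln t)$.

## 5 Conclusion

We gave a short proof that GP-UCB has $O(\sqrt{T\ln^2T})$ regret with high probability, for the SE kernel and for Matérn kernels with $\nu>2$. Convexity in one Gaussian coordinate gives quadratic growth. Quadratic growth makes the Taylor remainder of a near-optimal query small compared with its regret, and a self-bounding inequality then finishes the proof.

## A Proofs in Section 3

### A.1 Proof of Lemma 3

We use the Hardy–Littlewood maximal inequality on the line [10, Theorem 7.4]. For a finite positive Borel measure $m$ and $\lambda>0$, it states that the set
$$
\{v\in\mathbb R:\ m((v-h,v+h))>2\lambda h\text{ for some }h>0\}
$$
has Lebesgue measure at most $3m(\mathbb R)/\lambda$.

Fix $z\in\mathcal X$ and put $\xi=f(z)$, $\psi=k(\cdot,z)$ and $g=f-\xi\psi$. The process $g$ is jointly Gaussian with $\xi\sim\mathcal N(0,1)$ and uncorrelated with it, so the two are independent. Condition on $g$ and define
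$$
M(v)=\max_{x\in\mathcal X}\{g(x)+v\psi(x)\},\qquad v\in\mathbb R.
$$
This is a maximum of affine functions with slopes in $[0,1]$. Its right derivative $M'$ is therefore nondecreasing with values in $[0,1]$, and $m=dM'$ is a positive measure of mass at most $1$.

The density of $\xi$ is less than $2/3$. By the maximal inequality, with probability at least $1-2/\lambda$ we have $m((\xi-h,\xi+h))\le2\lambda h$ for all $h>0$. In that case, for all $w\in\mathbb R$,
$$
M(\xi+w)+M(\xi-w)-2M(\xi)=\int_0^{|w|}\big(M'(\xi+s)-M'(\xi-s)\big)\,ds\le2\lambda w^2.\tag{9}
$$
The event (9) is measurable because it suffices to check rational $w$. Averaging over $g$ shows that its probability is at least $1-2/\lambda$.

For every $x\in\mathcal X$, the definition of $M$ gives
$$
M(\xi)=f(x^*),\qquad M(\xi+w)\ge f(x)+w\psi(x),\qquad M(\xi-w)\ge f(x^*)-w\psi(x^*).
$$
Hence (9) implies $\Delta(x)\ge w(\psi(x)-\psi(x^*))-2\lambda w^2$. Choosing $w=(\psi(x)-\psi(x^*))/(4\lambda)$ gives $(\psi(x)-\psi(x^*))^2\le8\lambda\Delta(x)$. By (1),
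$$
\big|\,\|x-z\|_2^2-\|x^*-z\|_2^2\,\big|\le\kappa_0^{-1}\sqrt{8\lambda\Delta(x)}\qquad\text{for all }x\in\mathcal X.\tag{10}
$$

Take $\lambda=2(d+1)/\delta_{\rm GP}$, and let $e_1,\dots,e_d$ be the standard basis. With probability at least $1-\delta_{\rm GP}$, inequality (10) holds at all of the $d+1$ points $z=0,re_1,\dots,re_d$. Since $\|x\|_2^2-\|x-re_j\|_2^2=2r\,e_j^\top x-r^2$, we obtain
$$
r\,|e_j^\top(x-x^*)|\le\kappa_0^{-1}\sqrt{8\lambda\Delta(x)}\qquad(j=1,\dots,d).
$$
Squaring and summing over $j$ gives $\|x-x^*\|_2^2\le8\lambda d\,\Delta(x)/(r\kappa_0)^2$, which is (6). ∎

**Remark** (not needed for Theorem 2). The constants in [6] describe an event on which $\Delta(x)\ge c_{\rm quad}\|x-x^*\|_2^2$ within distance $\rho_{\rm quad}$ of $x^*$, and $\Delta>c_{\rm gap}$ at every other local maximizer. A maximizer of $f$ over $\{x\in\mathcal X:\|x-x^*\|_2\ge\rho_{\rm quad}\}$ either lies at distance exactly $\rho_{\rm quad}$ or is a local maximizer on $\mathcal X$. So on that event, the inequality in (6) holds with
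$$
c=\min\Big\{c_{\rm quad},\ \frac{c_{\rm gap}}{dr^2},\ \frac{c_{\rm quad}\rho_{\rm quad}^2}{dr^2}\Big\}.
$$
Using this $c$ in Section 3.2 gives the dependence on the constants stated in [6].

### A.2 Proof of Lemma 4

Let $K=[k(x_s,x_t)]_{s,t\in\mathcal T}$. For $t\in\mathcal T$, let $v_t$ be the posterior variance at $x_t$ computed from the earlier queries in $\mathcal T$ only. Removing observations cannot decrease the posterior variance, so $\sigma_{t-1}^2(x_t)\le v_t\le1$. By concavity of the logarithm, $v_t\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}v_t)$. The numbers $1+\sigma^{-2}v_t$ are the successive Schur complements of $I+\sigma^{-2}K$, so their product is its determinant.

By (5), $\Delta_t^2\le8\beta_Tv_t+2t^{-4}$. Put $B=8\beta_T/\ln(1+\sigma^{-2})$. Summing over $\mathcal T$ and using $\sum_{t\ge1}2t^{-4}<5/2$, we get
$$
\sum_{t\in\mathcal T}\Delta_t^2\le B\ln\det(I+\sigma^{-2}K)+\frac52.\tag{11}
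$$

Write $K=K_1+K_2$, where $K_1$ and $K_2$ are the Gram matrices of the projections of the features $\phi(x_t)$ onto $V$ and $V^\perp$. Both are Hermitian and positive semidefinite. The matrix $K_1$ has rank at most $\dim V$, and its eigenvalues are at most $\operatorname{tr}K\le T$. The hypothesis gives $\operatorname{tr}K_2\le\theta^2\sum_{t\in\mathcal T}\Delta_t^2$.

The concave function $\ln\det$ lies below its tangent at $A=I+\sigma^{-2}K_1$. Since $A\succeq I$, it follows that
$$
\begin{aligned}
\ln\det(I+\sigma^{-2}K)&\le\ln\det A+\sigma^{-2}\operatorname{tr}(A^{-1}K_2)\\
&\le\dim V\cdot\ln(1+\sigma^{-2}T)+\sigma^{-2}\theta^2\sum_{t\in\mathcal T}\Delta_t^2.
\end{aligned}
$$
Substitute this into (11). By definition, $B\ln(1+\sigma^{-2}T)=\Lambda_T/2$ and $B\sigma^{-2}\theta^2=1/2$, so
$$
\sum_{t\in\mathcal T}\Delta_t^2\le\frac12\Lambda_T\dim V+\frac12\sum_{t\in\mathcal T}\Delta_t^2+\frac52.
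$$
Rearranging proves the lemma. ∎

### A.3 Proof of Lemma 5

Let $V_z$ consist of the functions $\phi(z)P(\omega)$, where $P$ is a complex polynomial of degree at most $2$. Its dimension is at most $D$, and $V_z\subset\mathcal H$ by (2).

Put $u=\omega^\top(x-z)$. Then $\phi(x)=\phi(z)e^{iu}$, $|\phi(z)|=1$, and $\phi(z)(1+iu-u^2/2)\in V_z$. Taylor's theorem and $2<p\le3$ give
$$
|e^{iu}-1|\le|u|,\qquad|e^{iu}-1-iu+u^2/2|\le\min\{u^2,|u|^3\}\le|u|^p.
$$
Use $|u|\le\|\omega\|_2\|x-z\|_2$ and take norms in $\mathcal H$. Both claims follow with $L^2=\max\{\mathbb E\|\omega\|_2^2,\ \mathbb E\|\omega\|_2^{2p}\}$, which is finite by (2). ∎

## B Proof of Lemma 1

This is the argument of [12]. Put $L_0=b\sqrt{\ln(4da/\delta)}$ and $\tau_t=t^2drL_0$, so that $e^{-\beta_t/2}=3\delta/(2\pi^2t^2\tau_t^d)$. By (4), $f$ is $L_0$-Lipschitz for $\|\cdot\|_1$ except with probability $\delta/4$.

For each $t$ with $\tau_t\ge1$, divide $\mathcal X$ into $\lfloor\tau_t\rfloor^d$ equal cubes and let $\mathcal X_t$ be the set of their centers. Every point of $\mathcal X$ is within $\|\cdot\|_1$-distance $dr/\tau_t$ of $\mathcal X_t$. Given the first $t-1$ observations, $x_t$ is determined and $f(x)\sim\mathcal N(\mu_{t-1}(x),\sigma_{t-1}^2(x))$. Hence $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ on $\mathcal X_t\cup\{x_t\}$, except with probability $2\tau_t^de^{-\beta_t/2}=3\delta/(\pi^2t^2)$. These probabilities sum to at most $\delta/2$.

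Suppose that none of the exceptional events occurs. If $\tau_t<1$, then $\Delta_t\le drL_0<t^{-2}$. Otherwise some $z\in\mathcal X_t$ has $f(z)\ge f(x^*)-t^{-2}$, and the selection rule gives
$$
f(z)\le\mu_{t-1}(z)+\beta_t^{1/2}\sigma_{t-1}(z)\le\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t).
$$
In both cases (5) holds. ∎
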